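\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\mv}{\mathsf{mv}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\fw}{\varphi_{\mathsf{FWMP}(\ell)}}
\newcommand{\bw}{\varphi_{\mathsf{BWMP}}}
\newcommand{\mpo}{\varphi_{\mathsf{MP}}}
\newcommand{\BWC}{\mathsf{BWC}}
\newcommand{\BAS}{\mathsf{BAS}}
\newcommand{\MPA}{\textup{\textsc{MP-Approx}}}
\newcommand{\eps}{\varepsilon}
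\newcommand{\restr}{{\restriction}}

\title{Window mean payoff with sure and almost-sure guarantees\\ in concurrent stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Window mean-payoff objectives ask for a good average over short stretches of a run, and not only in the limit. Gaba and Guha showed how to maximise their expectation under guarantees in Markov decision processes, and asked about stochastic games and about other finitary objectives. We answer both questions for sure and almost-sure guarantees in finite \emph{concurrent} stochastic games, where the two sides move simultaneously and observe the whole past.

For every finitary objective (one defined by eventually avoiding forbidden infixes), we characterise the best expectation under such a guarantee on the same objective as the least vector that passes a test in a deterministic game. For the bounded window objective, and for the fixed window objective with window length in unary, we give an exact polynomial-time reduction to the classical mean-payoff value of a concurrent stochastic game. Payoffs and probabilities are written in binary. It follows that the optimal values under sure and almost-sure guarantees are computable algebraic numbers, and that finite-memory strategies are $\eps$-optimal while meeting the guarantee exactly. Combined with a recently announced algorithm for classical mean payoff, the reduction approximates these values in polynomial time.
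\end{abstract}

\section{Introduction}

\paragraph*{Beyond worst-case synthesis.}
A controller is usually expected to do well on average and never to do very badly. The beyond worst-case framework~\cite{BFRR17} captures this by maximising an expectation over the strategies that meet a threshold on every run. Its almost-sure variant~\cite{CR15} requires the threshold with probability one. Most work on these problems evaluates the expectation in a Markov decision process (MDP). When part of the environment is strategic and acts at the same time as the controller, the appropriate model is Shapley's concurrent stochastic game~\cite{Sha53}. In this model, values can be irrational and optimal strategies need not exist. For the mean-payoff objective, memoryless strategies can be worthless, as in the Big Match~\cite{BF68}.

\paragraph*{Window mean payoff.}
A long-run average can hide arbitrarily long periods of poor performance. Window objectives~\cite{CDRR15} rule this out. A run has fixed window value at least $\gamma$ if, eventually, every position starts an infix of at most $\ell$ steps with mean payoff at least $\gamma$. Its bounded window value is the supremum of these values over all $\ell$.

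Gaba and Guha~\cite{GG25} maximise the expected window value under guarantees in MDPs. Their method rests on a feature of MDPs: inside an end component, chance eventually produces every finite bad pattern, and so behaves like an adversary. The player therefore travels to a good component and then plays a two-player game. This separation into two stages is not available in a concurrent game. There, the environment may have to take a risk to keep a window open, and whether the risk is worth taking depends on the exact values of the other states.

\paragraph*{Contributions.}
All results concern finite concurrent stochastic games in which both sides observe past states and actions. The guarantee is sure or almost-sure, and is imposed on the objective whose expectation is maximised.
\begin{enumerate}
\item \emph{All finitary objectives.} To each real vector $z$ indexed by the states we associate a deterministic turn-based game. After the actions that endanger the guarantee are removed, the best expectation under the guarantee is the least $z$ that dominates the value of its own game (Theorem~\ref{thm:finitary}). Hence, if the values of deterministic games for a finitary objective are computable rationals, then its values in concurrent stochastic games are computable algebraic numbers (Corollary~\ref{cor:transfer}). This covers the finitary parity and Streett objectives.
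\item \emph{From windows to classical mean payoff.} For the bounded window objective, and for the fixed window objective with $\ell$ in unary, we build in polynomial time a concurrent game whose classical mean-payoff values are exactly the expected window values (Theorems~\ref{thm:bwmp} and~\ref{thm:fwmp}). For the bounded window objective without guarantee, memoryless strategies are $\eps$-optimal.
\item \emph{Guarantees.} For these two objectives, maximising the expectation under either guarantee reduces in polynomial time to solving classical mean-payoff games, and finite memory suffices for $\eps$-optimality (Theorem~\ref{thm:main}). With the algorithm of the preprint~\cite{ACIT26}, the optimal values can be approximated in polynomial time (Corollary~\ref{cor:ptime}). No other result depends on that preprint.
\end{enumerate}
We do not treat the third problem of~\cite{GG25}, where the guarantee must hold with a given probability below one.

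The reduction lets the environment ask for any step to be played again, which the player can refuse only by paying a fine. Among states of equal value, this hands control of chance to the environment. It leaves the odds of moving between different values intact. A small concurrent gadget makes the time spent on replays negligible.

\paragraph*{Related Work.}
Window mean payoff was introduced for deterministic games in~\cite{CDRR15}. In MDPs, expectation was studied in~\cite{BGR19}, satisfaction in~\cite{BDOR20}, and guarantees in~\cite{GG25,GG26}. The closest results are for \emph{turn-based} stochastic games. Finitary parity and Streett objectives were solved there in~\cite{CHH09}. Doyen, Gaba and Guha solved satisfaction~\cite{DGG24} and expectation~\cite{DGG25} for window mean payoff. Like us, they check a candidate value vector class by class, but they rely on the values being rationals of small size. Sure constraints are combined with probabilistic goals in~\cite{CP19,YT26}.

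In concurrent games, values exist for all bounded Borel objectives~\cite{Mar98}. They are computable for parity objectives~\cite{dAM04,CdAH06} and for classical mean payoff~\cite{HKLMT11}. A fixed window threshold is a coB\"uchi condition on a product game, but that product is exponential when payoffs are in binary. The bounded window objective is not $\omega$-regular, and we know of no earlier algorithm for it in concurrent games.

We adapt several known ideas. Our holdable sets are a quantitative dual of the limit-escape condition of~\cite{dAHK07,dAH00}, in the spirit of Everett's inequalities~\cite{Eve57} and of the value-class analysis in~\cite{CdAH06}. Playing in phases with summable risks comes from concurrent B\"uchi games~\cite{dAH00}. Discount rates of different orders were used to express nested fixed points in~\cite{dAHM03}. Our gadget iterates a classical absorbing game whose discounted value involves the square root of the discount rate (see~\cite{Koh74,BK76}); a similar iteration appears in~\cite{HKM09}.

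\paragraph*{Organisation.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the model and the problems. Section~\ref{sec:finitary} treats all finitary objectives. Section~\ref{sec:reduction} gives the reductions to classical mean payoff, and Section~\ref{sec:guarantees} adds the guarantees. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Concurrent stochastic games.}
A \emph{game} $\G$ has a finite set $S$ of $n$ states. At a state $s$, the \emph{player} (she) and the \emph{environment} (it) simultaneously choose actions $a$ and $b$ from finite non-empty sets $A_s$ and $B_s$. The next state is drawn from a rational distribution $\delta(s,a,b)$. An \emph{edge} is a tuple $e=(s,a,b,t)$ with $\delta(s,a,b)(t)>0$. It has an integer payoff $w(e)\in[-W,W]$, where $W\ge1$. When an edge is clear from the context, $s$ and $t$ denote its source and target. Payoffs and probabilities are written in binary. If only one side chooses at a state, then the other side has a single action there.

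A \emph{run} is an infinite path of edges. A \emph{strategy} maps finite paths to \emph{mixed actions}, that is, distributions over actions. It is \emph{finite-memory} if it is computed by a finite Mealy machine reading edges, and \emph{memoryless} if it depends only on the current state. An \emph{outcome} of a strategy $\sigma$ of the player is a run in which each of her actions has positive probability under $\sigma$. A state $s$ and strategies $\sigma,\tau$ of the two sides define a probability $\Pr_s^{\sigma,\tau}$ on runs, with expectation $\E_s^{\sigma,\tau}$.

For mixed actions $x,y$ at $s$, we write $\Pr_s^{x,y}$ and $\E_s^{x,y}$ for the law of the next edge and its expectation. For a real function $f$ on edges, the minimax theorem gives
\[
\mv_s(f):=\max_x\min_b\E_s^{x,b}[f]=\min_y\max_a\E_s^{a,y}[f].
\]
For $z\in\Reals^S$, let $\Delta z(e)=z(t)-z(s)$. The edge $e$ is \emph{level} for $z$ if $\Delta z(e)=0$. We write $r^+$ for $\max(r,0)$.

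\paragraph*{Values.}
An \emph{objective} is a bounded Borel function $\varphi$ on runs. Its \emph{value} at $s$ is
\[
\val(\G,\varphi)(s)=\sup_\sigma\inf_\tau\E_s^{\sigma,\tau}[\varphi]=\inf_\tau\sup_\sigma\E_s^{\sigma,\tau}[\varphi],
\]
where the second equality is due to Martin~\cite{Mar98}. All our objectives are prefix-independent. Conditioning on the first edge then shows that the value vector $v$ satisfies the \emph{Bellman equations} $\mv_s(\Delta v)=0$.

\paragraph*{Classical mean payoff.}
Let $\mpo(e_1e_2\cdots)=\liminf_{j}\frac1j\sum_{i\le j}w(e_i)$. We use the following classical result.

\begin{lemma}[\cite{Sha53,BK76,MN81}]\label{lem:mn}
For $\lambda\in(0,1)$, the equations
\[
u(s)=\mv_s\bigl(e\mapsto\lambda w(e)+(1-\lambda)u(t)\bigr)\qquad(s\in S)
\]
are the fixed-point equations of a contraction. Their unique solution $u_\lambda$ lies in $[-W,W]^S$, and it converges to $\val(\G,\mpo)$ as $\lambda\to0$.
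\end{lemma}

The limit is a vector of algebraic numbers that can be computed exactly~\cite{HKLMT11}. We denote by \MPA{} the problem of computing it within an additive error given in binary.

\paragraph*{Finitary objectives.}
Suppose that edges carry labels from a finite alphabet, for instance their payoffs. Let $(F_i,\gamma_i)_i$ be a countable family in which the $\gamma_i$ are bounded reals, and each $F_i$ is the set of runs whose labels avoid a given, possibly infinite, set of non-empty \emph{forbidden infixes}. Assume that some $F_i$ forbids nothing. We call the objective
\[
\varphi(\pi)=\sup\{\gamma_i\mid\text{some suffix of $\pi$ belongs to $F_i$}\}
\]
\emph{finitary}. It is bounded, Borel and prefix-independent. The finitary parity and Streett objectives~\cite{CHH09b} are examples with values $0$ and $1$: for $i\ge1$, take $\gamma_i=1$ and forbid a request that stays unanswered for $i$ steps.

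\paragraph*{Window mean-payoff objectives.}
An \emph{open $\gamma$-window} is a finite path whose non-empty prefixes all have mean payoff less than $\gamma$. Let $F_{\ell,\gamma}$ be the set of runs with no open $\gamma$-window of $\ell$ edges. The \emph{fixed window objective} $\fw$ is the finitary objective given by the pairs $(F_{\ell,\gamma},\gamma)$ for rational $\gamma\in[-W,W]$. The \emph{bounded window objective} $\bw=\sup_\ell\fw$ is finitary too. These are the objectives of~\cite{GG25}. As in that paper, $\ell$ is given in unary.

\begin{proposition}\label{prop:basic}
The following hold for every run.
\begin{enumerate}
\item $\fw\le\bw\le\mpo$.
\item If $\fw>-1/\ell$, then some suffix belongs to $F_{\ell,0}$, and so $\fw\ge0$.
\item If, in some suffix and for all $j$, every infix of $j$ edges has total payoff at least $cj-C$, then $\fw\ge c-C/\ell$ for all $\ell$, and so $\bw\ge c$.
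\item If every simple cycle formed by the edges of some suffix has mean at least $c$, then item~3 applies with $C=2nW$.
\end{enumerate}
\end{proposition}
\begin{proof}
A run in $F_{\ell,\gamma}$ splits into blocks of at most $\ell$ edges with mean at least $\gamma$, which gives item~1. Item~2 holds because payoffs are integers. For item~3, consider the infixes of exactly $\ell$ edges. For item~4, note that $c\le W$, and that a finite path decomposes into simple cycles and fewer than $n$ other edges.
\end{proof}

\paragraph*{Deterministic games.}
A \emph{deterministic game} has finitely many states, each with a finite family of finite sets of outgoing labelled edges. In each step the player selects a set from the family, and then the environment selects an edge from that set. An infinite play $\pi$ pays $\varphi(\pi)$. A play pays $-\infty$ if the player is stuck because the family is empty, and $+\infty$ if the environment is stuck because the set is empty. The value of a state is the supremum, over the strategies of the player, of the infimum of the payoffs of the resulting plays. The player can \emph{stay in $F_i$} from a state if she has a strategy under which she is never stuck and no infix forbidden in $F_i$ occurs.

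\section{Problem definition}\label{sec:problem}

Fix a game $\G$, an objective $\varphi$, a state $s$ and rational thresholds $\alpha,\beta$. We consider two guarantees for a strategy $\sigma$ of the player.
\begin{itemize}
\item \textbf{Beyond worst-case ($\BWC$) synthesis} uses the \emph{sure} guarantee: every outcome of $\sigma$ from $s$ satisfies $\varphi\ge\alpha$.
\item \textbf{Beyond almost-sure ($\BAS$) synthesis} uses the \emph{almost-sure} guarantee: $\Pr_s^{\sigma,\tau}(\varphi\ge\alpha)=1$ for every $\tau$.
\end{itemize}
In either case, the \emph{region} $R$ is the set of states from which some strategy meets the guarantee. The \emph{guaranteed value} of $s\in R$ is
\[
g(s)=\sup\bigl\{\inf\nolimits_\tau\E_s^{\sigma,\tau}[\varphi]\bigm|\sigma\text{ meets the guarantee from }s\bigr\}\ \ge\ \alpha .
\]
The decision problem asks whether $s\in R$ and $g(s)\ge\beta$. When the environment has one action everywhere, these are the problems of~\cite{GG25}.

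For $U\subseteq S$, an action $a$ at $s\in U$ is \emph{$U$-safe} if all edges $(s,a,b,t)$ have $t\in U$. If every state of $U$ has such an action, then $\G\restr U$ is the game on $U$ in which the player has only these actions.

\begin{proposition}\label{prop:prune}
A strategy that meets the guarantee uses only $R$-safe actions along its outcomes. Hence $\G\restr R$ is defined, and it has the same guaranteed values as $\G$.
\end{proposition}
\begin{proof}
Let $h$ be a finite prefix of an outcome. It has positive probability if the environment plays its actions from $h$. By prefix-independence, the continuation of the strategy after $h$ meets the guarantee. So $h$ ends in $R$.
\end{proof}

\section{Expected value of finitary objectives with guarantees}\label{sec:finitary}

We begin with a variant of the hide-or-run game of~\cite{dAHK07}, which shows the effect of simultaneous moves on windows.

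\begin{example}\label{ex:hide}
At a state $s$, the player chooses \emph{wait} or \emph{throw}, and the environment chooses \emph{hide} or \emph{run}. The pair (throw, run) leads to a sink $\top$ with payoff $1$. The pair (wait, hide) loops on $s$ with payoff $1$. The other two pairs loop on $s$ with payoff $-1$.

Against a memoryless environment, the player obtains window value $1$: she always waits if it never runs, and always throws otherwise. Nevertheless, we shall see that the value at $s$ is $-1$. The environment opens longer and longer windows while keeping its total risk small.
\end{example}

\paragraph*{Holdable sets and ceilings.}
Let $\varphi$ be finitary and $z\in\Reals^S$. A set $Y$ of level edges leaving $s$ is \emph{holdable} if there are a mixed action $x$ and a number $\eta>0$ such that
\begin{equation}\label{eq:hold}
\E_s^{x,b}[\Delta z]\ \ge\ \eta\cdot\Pr\nolimits_s^{x,b}(e\notin Y)\qquad\text{for all }b\in B_s .
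\end{equation}
In words, the environment must pay at a fixed rate for every chance of leaving $Y$. Let $\G[z]$ be the deterministic game on $S$ in which the player selects holdable sets. We call $z$ a \emph{ceiling} if the value of $\G[z]$ at $s$ is at most $z(s)$ for every $s$.

In Example~\ref{ex:hide}, take $z(s)=-1$ and $z(\top)=1$. If $x$ throws with positive probability, then \eqref{eq:hold} forces $Y$ to contain the loop (throw, hide). Otherwise it forces $Y$ to contain the loop (wait, run). So the environment can always select payoff $-1$ at $s$ in $\G[z]$, and $z$ is a ceiling.

The next lemma shows that ceilings bound the value from above. Every ceiling satisfies its two hypotheses.

\begin{lemma}\label{lem:upper}
Let $z\in\Reals^S$. Suppose that
\begin{enumerate}
\item[(a)] the empty set is not holdable at any state, and
\item[(b)] whenever $\gamma_i>z(s)$, the player cannot stay in $F_i$ from $s$ in $\G[z]$.
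\end{enumerate}
Then $\val(\G,\varphi)\le z$.
\end{lemma}
\begin{proof}
\emph{Ranks.} Fix an index $i$. Let $H_0$ be the set of finite paths that contain an infix forbidden in $F_i$ or an edge that is not level. For a path $h$, let $Y_j(h)$ be the set of edges $e$ leaving its last state with $he\notin H_j$. These edges are level. Let $H_{j+1}$ consist of $H_j$ and of the paths $h$ for which $Y_j(h)$ is not holdable. The \emph{rank} of $h$ is the least $j$ with $h\in H_j$, and is infinite if there is none.

If $h$ has infinite rank, then all the sets $Y_j(h)$ are holdable. They decrease with $j$, and stabilise at the set of edges $e$ for which $he$ has infinite rank. By always selecting this set, the player stays in $F_i$. So by (b), the empty path at any state $s$ with $z(s)<\gamma_i$ has finite rank.

\emph{Mixed actions.} Let $Y$ be a set of level edges at $s$ that is not holdable, and let $\eta>0$. By the minimax theorem, there is a mixed action $y(s,Y,\eta)=y$ with
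\begin{equation}\label{eq:push}
\E_s^{a,y}[\Delta z]<\eta\cdot\Pr\nolimits_s^{a,y}(e\notin Y)\qquad\text{for all }a\in A_s.
\end{equation}
The probabilities on the right are positive, since otherwise both sides would vanish. Let $\rho(\eta)>0$ be the least of them, over all $s$, $Y$ and $a$. Moreover, (a) implies $\mv_s(\Delta z)\le0$. So the environment has at each state a \emph{neutral} mixed action, under which $z$ does not increase in expectation.

\emph{The strategy.} Let $\eps>0$, and let $i_1,i_2,\dots$ list every index infinitely often. The environment plays in phases $k=1,2,\dots$. Phase $k$ uses the ranks for the index $i_k$, the budget $\eps_k=\eps2^{-k}$, and the decreasing positive numbers
\[
c_0=\eps_k,\qquad c_j=\rho(c_{j-1}/2)\cdot c_{j-1}/2 .
\]
The phase begins with one neutral step. If $z\ge\gamma_{i_k}$ at the state reached, then the phase ends. Otherwise the environment maintains a suffix $h$ of the current path, initially empty. When $h$ has rank $j\ge1$ and ends in $s$, it plays $y(s,Y,c_{j-1}/2)$ with $Y=Y_{j-1}(h)$. Let $e$ be the next edge.
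\begin{itemize}
\item If $e\notin Y$, then $h$ becomes $he$, which has rank at most $j-1$. The phase ends if this rank is $0$.
\item If $e\in Y$, then $h$ is reset to the empty path. Since $e$ is level, we still have $z<\gamma_{i_k}$, and the rank is finite.
\end{itemize}
The ranks within a phase are bounded, and each step lowers the rank with probability bounded away from zero. So every phase ends almost surely, whatever the player does.

\emph{Analysis.} During phase $k$, let $Z=z(s)+2\eps_k-c_j$, where $s$ is the current state and $j$ is the rank of $h$. Before the neutral step, the term $c_j$ is omitted. Introducing this term, or passing to the next phase, does not increase $Z$, because $2\eps_k-c_0=2\eps_{k+1}$. The neutral step does not increase $Z$ in expectation. For a step at rank $j\ge1$, fix the player's action and let $P\ge\rho(c_{j-1}/2)$ be the probability that $e\notin Y$. By \eqref{eq:push}, the expected change of $Z$ is at most
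\[
\tfrac12c_{j-1}P+c_j-c_{j-1}P\le0 .
\]
So $Z$ is a bounded supermartingale, and it converges almost surely. Since $Z-z(s)$ tends to $0$ and $z$ takes finitely many values, $z$ is almost surely eventually constant along the run. Let $c$ be this constant, which is also the limit of $Z$.

From that point on, all edges are level. So every late phase with $\gamma_{i_k}>c$ produces an infix forbidden in $F_{i_k}$. Hence $\varphi\le c$ almost surely. From an initial state $s_0$, we get $\E[\varphi]\le\E[c]\le z(s_0)+\eps$.
\end{proof}

\begin{lemma}\label{lem:improve}
For either guarantee, the vector $g$ of guaranteed values is a ceiling of $\G\restr R$.
\end{lemma}
\begin{proof}
Suppose not. Then there are a state $s_0$, a number $\gamma>c:=g(s_0)$, and a strategy $\theta$ from $s_0$ in $(\G\restr R)[g]$ that is never stuck and ensures $\varphi\ge\gamma$ on infinite plays. Choose $\eta\in(0,\gamma-c]$ so small that every holdable set has a witness $x$ satisfying \eqref{eq:hold} with this $\eta$.

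Define a strategy in $\G\restr R$ as follows. As long as each edge belongs to the set $Y$ selected by $\theta$, play the witness of the current set. After the first edge outside $Y$, with target $t$, switch to a strategy that meets the guarantee from $t$ and ensures expectation at least $g(t)-\eta/2$. Outcomes that never switch have $\varphi\ge\gamma>\alpha$. By prefix-independence, the new strategy meets the guarantee.

Let $M$ be the process that equals $c+\eta$ before the switch and $g(t)$ from the switch onwards. Before the switch, the current state $s$ has $g(s)=c$, and $\Delta g$ vanishes on $Y$. So the expected change of $M$ in one step is
\[
\E_s^{x,b}[\Delta g]-\eta\Pr\nolimits_s^{x,b}(e\notin Y)\ge0 .
\]
Thus $M$ is a bounded submartingale. On outcomes that never switch, $\varphi\ge c+\eta=\lim M$. Therefore $\E[\varphi]\ge\E[\lim M]-\eta/2\ge c+\eta/2$ against every $\tau$. This contradicts $g(s_0)=c$.
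\end{proof}

By Proposition~\ref{prop:prune}, we have $g\le\val(\G\restr R,\varphi)$. By Lemma~\ref{lem:upper}, this value is at most every ceiling of $\G\restr R$. By Lemma~\ref{lem:improve}, $g$ is one of these ceilings. The case without guarantee is obtained by taking $\alpha\le\inf\varphi$. This proves the following.

\begin{theorem}\label{thm:finitary}
Let $\varphi$ be finitary. Then $\val(\G,\varphi)$ is the least ceiling of $\G$. For a sure or almost-sure guarantee $\varphi\ge\alpha$ with region $R$, the vector of guaranteed values equals $\val(\G\restr R,\varphi)$, the least ceiling of $\G\restr R$.
\end{theorem}

\begin{corollary}\label{cor:transfer}
Let $\varphi$ be a finitary objective for which the values of deterministic games lie in $\mathbb{Q}\cup\{\pm\infty\}$ and can be computed. Then the values of concurrent stochastic games for $\varphi$ are algebraic and can be computed exactly. This holds in particular for the finitary parity and Streett objectives.
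\end{corollary}
\begin{proof}
For a fixed set $Y$, the statement that $Y$ consists of level edges and is holdable is a first-order condition on $z$ over the real field, with rational coefficients. There are finitely many candidates for the game $\G[z]$, and we can solve each of them. This yields a first-order formula for the set of ceilings, and hence for its least element. Quantifier elimination gives the claim. Deterministic games with finitary parity and Streett objectives are solved in~\cite{CHH09b}, once the states from which a side can be forced to get stuck are removed by attractor computations.
\end{proof}

\section{Expected window mean-payoff value}\label{sec:reduction}

Theorem~\ref{thm:finitary} does not yet give an efficient algorithm. The game $\G[z]$ can be exponentially large, and it changes discontinuously with $z$. We now build a single classical mean-payoff game that does the whole computation.

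\subsection{Bounded window}

Let $m=\max_s|A_s|$, $k=\lceil\log_2(3m+3)\rceil$ and $K=(3n+2)W$.

\paragraph*{The delay gadget.}
For a payoff $r$ and a state $t$, the gadget $D(r,t)$ has states $q_0,\dots,q_k$ and a sink. All edges leaving these states, including the loop on the sink, have payoff $r$. The gadget is entered at $q_k$, and we put $q_{k+1}=t$. The state $q_0$ leads to $q_1$. At $q_j$ with $1\le j\le k$, each side chooses a bit. The pair $(0,0)$ leads to the sink, the pair $(1,1)$ leads to $q_{j-1}$, and unequal bits lead to $q_{j+1}$.

The next lemma says that the gadget acts as one step with a much larger discount rate.

\begin{lemma}\label{lem:gadget}
There is $p=p(\lambda)\in(0,1)$, independent of $r$ and $t$, such that $u_\lambda(q_k)=pr+(1-p)u_\lambda(t)$ in any game containing $D(r,t)$. Moreover, $p\to0$ as $\lambda\to0$, and $\lambda=O(p^{3m+3})$.
\end{lemma}
\begin{proof}
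Let $p_0=\lambda$. For $1\le j\le k$, let $p_j\in(0,1)$ satisfy
\begin{equation}\label{eq:pj}
p_j^2=\lambda+p_{j-1}(1-p_j)^2 .
\end{equation}
Such a number exists by the intermediate value theorem. Give the sink the value $r$, and put $u(q_j)=p_jr+(1-p_j)u(q_{j+1})$, starting from $u(q_{k+1})=u_\lambda(t)$. We check that these numbers solve the equations of Lemma~\ref{lem:mn} on the gadget. By contraction, they then agree with $u_\lambda$.

The equations at the sink and at $q_0$ are immediate. For $j\ge1$, let $y=u(q_{j+1})$ and $\mu=p_j+p_{j-1}(1-p_j)$. After subtracting $y$ from all entries, the matrix of successor values at $q_j$ is $(r-y)\operatorname{diag}(1,\mu)$. Its value is $(r-y)\mu/(1+\mu)$ whatever the sign of $r-y$, since either side can equalise by playing the bits in the ratio $\mu:1$. So the equation at $q_j$ holds if $p_j=\lambda+(1-\lambda)\mu/(1+\mu)$, which is a rearrangement of \eqref{eq:pj}.

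Since $p_j^2\le\lambda+p_{j-1}$, every $p_j$ tends to $0$ with $\lambda$. For small $\lambda$ we thus have $p_j^2\ge p_{j-1}/4$, and by induction $p_j\ge\lambda^{2^{-j}}/4$. Take $p=p_k$. Then $\lambda\le(4p)^{2^k}$ and $2^k\ge3m+3$.
\end{proof}

\paragraph*{The game $\G^\sharp$.}
The game $\G^\sharp$ contains the states of $S$. For every edge $e=(s,a,b,t)$ of $\G$, it also contains two states $e^1,e^2$ and the gadgets $D(w(e),t)$ and $D(-K,t)$.
\begin{itemize}
\item At $s\in S$, the two sides act as in $\G$. If the edge $e$ is drawn, then the game moves to $e^1$.
\item At $e^1$, the environment either \emph{accepts} and moves to $D(w(e),t)$, or \emph{objects} and moves to $e^2$.
\item At $e^2$, the player either \emph{replays} and returns to $s$, or \emph{insists} and moves to $D(-K,t)$.
\end{itemize}
All edges leaving $s$, $e^1$ and $e^2$ have payoff $K$, so objecting forever does not help the environment. The game $\G^\sharp$ can be built in polynomial time.

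Let $u=u_\lambda$ be its discounted value, whose entries lie in $[-K,K]$. By Lemma~\ref{lem:gadget}, the values at the entries of the two gadgets of $e$ are
\[
\hi_e=p\,w(e)+(1-p)u(t)\qquad\text{and}\qquad\lo_e=-pK+(1-p)u(t)\le\hi_e .
\]
For a real $y$, define
\[
f_e(y)=\min\{\hi_e,\max\{y,\lo_e\}\}-y=(\lo_e-y)^+-(y-\hi_e)^+,
\]
and let $d(e)=f_e(u(s))$. The function $f_e$ is non-increasing, and $|d(e)|\le2K$. From now on, edges, $\mv_s$ and holdable sets refer to $\G$.

\begin{lemma}\label{lem:local}
For every $s\in S$, we have $-6K\lambda\le\mv_s(d)<0$ and $u(s)\ge-W$.
\end{lemma}
\begin{proof}
Let $T(y)=\lambda K+(1-\lambda)y$. The equations at $s$, $e^1$ and $e^2$ give
\[
u(s)=\mv_s\Bigl(e\mapsto T\bigl(T(\min\{\hi_e,T(\max\{u(s),\lo_e\})\})\bigr)\Bigr).
\]
Without the three applications of $T$, the function inside would be $u(s)+d(e)$, which is at most $\hi_e<K$. The map $T$ is increasing, and $0\le T(y)-y\le2K\lambda$ on $[-K,K]$, with $T(y)>y$ for $y<K$. So the three applications add a positive amount that is at most $6K\lambda$. This proves the first claim.

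Let $s$ minimise $u$ over $S$. Some edge $e$ at $s$ has $d(e)<0$, that is, $\hi_e<u(s)$. Since $u(t)\ge u(s)$, this gives $u(s)>w(e)\ge-W$.
\end{proof}

Let $v\in\Reals^S$ be the limit of $u$ on $S$ as $\lambda\to0$. By Lemma~\ref{lem:mn}, it is the classical mean-payoff value of $\G^\sharp$ on $S$.

\begin{lemma}\label{lem:ceiling}
The vector $v$ is a ceiling of $\G$ for $\bw$.
\end{lemma}
\begin{proof}
Take a sequence $\lambda\to0$ along which the set $N=\{e\mid\hi_e<u(s)\}$ is constant. Both $\hi_e$ and $\lo_e$ tend to $v(t)$, so $d(e)\to\Delta v(e)$ for every edge.

We claim that every set $Y$ that is holdable for $v$ meets $N$. Suppose that $Y$ does not, and let $x,\eta$ witness \eqref{eq:hold}. On $Y$ we have $d\ge0=\Delta v$. Outside $Y$ we have $d\ge\Delta v-\eta$ when $\lambda$ is small. Hence, for all $b$,
\[
\E_s^{x,b}[d]\ge\E_s^{x,b}[\Delta v]-\eta\Pr\nolimits_s^{x,b}(e\notin Y)\ge0 .
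\]
This contradicts $\mv_s(d)<0$.

So in $\G[v]$ the environment can always select a level edge in $N$. Sum the inequalities $p\,w(e)+(1-p)u(t)<u(s)$ around a cycle of such edges. We find that the mean payoff of the cycle is less than the mean of $u$ on it. In the limit, it is at most the common value of $v$ on the cycle. Every resulting infinite play from a state $s_0$ therefore has $\bw\le\mpo\le v(s_0)$.
\end{proof}

\paragraph*{Floors.}
For the converse inequality, we extract a strategy from $u$. Let $z\in\Reals^S$, and let $x=(x_s)_{s\in S}$ be a memoryless strategy. An action $b\in B_s$ is \emph{quiet} if all edges $(s,a,b,t)$ with $x_s(a)>0$ are level for $z$. In that case we call these edges quiet too. A step of a run is \emph{noisy} if the environment's action is not quiet. The pair $(z,x)$ is a \emph{floor} if
\begin{enumerate}
\item[(F1)] $\E_s^{x_s,b}[\Delta z]\ge0$ for all $s$ and $b$, and
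\item[(F2)] every cycle of quiet edges has mean payoff at least the common value of $z$ on it.
\end{enumerate}

\begin{lemma}\label{lem:floor}
Let $(z,x)$ be a floor. When the player follows $x$, the value of $z$ along the run is a submartingale, and the expected number of noisy steps is bounded by a constant independent of $\tau$. On every outcome with finitely many noisy steps, $z$ is eventually a constant $c$, and we have $\bw\ge c$ and $\fw\ge c-2nW/\ell$ for all $\ell$.
\end{lemma}
\begin{proof}
The first claim is (F1). Let $\psi=(z-\min z)^2$. By (F1), the expected increase of $\psi$ under an action $b$ at $s$ is at least $\E_s^{x_s,b}[(\Delta z)^2]$. This number is positive for each of the finitely many pairs $(s,b)$ that are not quiet. Since $\psi$ is bounded, so is the expected number of noisy steps. The last claim follows from (F2) and Proposition~\ref{prop:basic}.
\end{proof}

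In particular, $x$ ensures $\E_s[\bw]\ge z(s)$ from every state $s$. Strategies that are optimal for a discounted game are in general poor in the long run. The next lemma repairs them by two roundings, one of the probabilities and one of the values.

\begin{lemma}\label{lem:round}
For all small enough $\lambda$, the game $\G$ has a floor $(z,x)$ with $z\ge u-(3nW+1)p$.
\end{lemma}
\begin{proof}
Let $d'(e)=f_e(u(s)-p^2)\ge d(e)$.

\emph{Rounding the probabilities.} We first find at each state $s$ a mixed action $x_s$ with
\begin{equation}\label{eq:dprime}
\E_s^{x_s,b}[d']\ge0\qquad\text{for all }b\in B_s .
\end{equation}
By Lemma~\ref{lem:local}, some mixed action $\xi$ has $\E_s^{\xi,b}[d]\ge-6K\lambda$ for all $b$. For small $\lambda$, its largest entry is at least $p^3$. So one of the $m$ intervals $[p^{3j+3},p^{3j})$, for $1\le j\le m$, contains no entry of $\xi$. Let $\kappa=p^{3j}\ge p^{3m}$ be its right end. Obtain a non-zero vector $\xi'$ from $\xi$ by setting the entries below $\kappa$ to zero. This removes a total mass of at most $m\kappa p^3$.

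Fix $b$, and consider the sum of $\xi'(a)\,\delta(s,a,b)(t)\,d'(e)$ over the edges $e=(s,a,b,t)$. If no term is negative, then the sum is non-negative. Otherwise some edge with $\xi'(a)\ge\kappa$ has $\hi_e<u(s)-p^2$, and hence $d'(e)=d(e)+p^2$. If $\delta_{\min}$ is the least positive transition probability, then the sum is at least
\[
-6K\lambda-2Km\kappa p^3+\kappa\,\delta_{\min}\,p^2 .
\]
By Lemma~\ref{lem:gadget}, $\lambda=O(\kappa p^3)$. So this quantity is positive for small $\lambda$. Normalising $\xi'$ gives $x_s$.

\emph{Rounding the values.} Let $\zeta=3pW$. Using $u\ge-W$, $p^2\le pW$ and $K=(3n+2)W$, we get
\begin{align*}
\hi_e-(u(s)-p^2)&=\Delta u(e)+p\,(w(e)-u(t))+p^2\le\Delta u(e)+\zeta,\\
\lo_e-(u(s)-p^2)&=\Delta u(e)-p\,(K+u(t))+p^2\le\Delta u(e)-n\zeta .
\end{align*}
Therefore
\begin{equation}\label{eq:dbound}
d'(e)\le(\Delta u(e)-n\zeta)^+-(-\Delta u(e)-\zeta)^+ .
\end{equation}
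Order the states so that $u(s_1)\le\dots\le u(s_n)$. Shorten every gap by $\zeta$, closing it if it is shorter:
\[
z(s_1)=u(s_1)-p,\qquad z(s_{i+1})=z(s_i)+\bigl(u(s_{i+1})-u(s_i)-\zeta\bigr)^+ .
\]
Then $u-p-n\zeta\le z\le u-p$. An edge with $\Delta u\ge0$ crosses fewer than $n$ gaps upwards, so $\Delta z\ge(\Delta u-n\zeta)^+$. For an edge with $\Delta u<0$, we have $-\Delta z\le(-\Delta u-\zeta)^+$, because $\sum_i(y_i-\zeta)^+\le(\sum_iy_i-\zeta)^+$ for non-negative $y_i$. With \eqref{eq:dbound}, this gives $\Delta z\ge d'$ on every edge. So \eqref{eq:dprime} implies (F1).

For (F2), let $b$ be quiet at $s$. Its quiet edges satisfy $d'\le\Delta z=0$, so \eqref{eq:dprime} forces $d'=0$ on all of them. Hence every quiet edge satisfies
\[
p\,w(e)+(1-p)u(t)=\hi_e\ge u(s)-p^2 .
\]
Summing around a quiet cycle shows that its mean payoff is at least the mean of $u-p$ on it. This is at least the value of $z$ on the cycle.
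\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:ceiling} give $\val(\G,\bw)\le v$. Lemmas~\ref{lem:floor} and~\ref{lem:round} give the converse as $\lambda\to0$, together with the remaining claims below.

\begin{theorem}\label{thm:bwmp}
From a game $\G$ one can construct in polynomial time a game $\G^\sharp$ such that
\[
\val(\G,\bw)(s)=\val(\G^\sharp,\mpo)(s)\qquad\text{for all }s\in S .
\]
For every $\eps>0$, the game $\G$ has a floor $(z,x)$ with $z\ge\val(\G,\bw)-\eps$. In particular, the player has a memoryless $\eps$-optimal strategy for $\bw$. Moreover, for every $\ell$,
\[
\val(\G,\bw)-2nW/\ell\le\val(\G,\fw)\le\val(\G,\bw).
\]
\end{theorem}

Note that the last bound does not depend on the transition probabilities.

\subsection{Fixed window}

We reduce the fixed window objective to the bounded one. The run is cut into \emph{rounds} of at most $\ell$ steps. Storing the total payoff of a round would take exponentially many states. Instead, the player certifies a round by returning to its first state, which turns the round into a cycle.

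\paragraph*{The game $\G^\ell$.}
The \emph{main} states of $\G^\ell$ are the triples $(o,j,s)$ with $o,s\in S$ and $0\le j<\ell$. Here $o$ is the origin of the current round and $j$ is its length so far. We write $\hat s$ for $(s,0,s)$. Each step of $\G$ is simulated by three edges.
\begin{itemize}
\item At $(o,j,s)$, the two sides act as at $s$. If $e=(s,a,b,t)$ is drawn, then the game moves to $(o,j,e)^1$.
\item At $(o,j,e)^1$, the environment either \emph{releases}, which leads by two edges to $\hat t$, or \emph{passes} to $(o,j,e)^2$.
\item At $(o,j,e)^2$, the player \emph{continues} to $(o,j+1,t)$, which requires $j+1<\ell$, or \emph{rewinds} to $\hat o$, or \emph{gives up} and moves to $\hat t$.
\end{itemize}
These edges have payoff $w(e)$, with two exceptions. The last edge of a release has payoff $w(e)+6\ell W$. Giving up has payoff $-2W'n'$, where $W'=(6\ell+1)W$ and $n'$ is the number of states of $\G^\ell$. Thus a round that ends in a release has mean at least $W$, and a simple cycle on which the player gives up has mean less than $-W$.

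Let $\hat v=\val(\G^\ell,\bw)$, and now write $v(s)=\hat v(\hat s)$. We apply the Bellman equations. Since the player may give up, $\hat v$ is at least $v(t)$ at $(o,j,e)^2$. Since the environment may release, $\hat v$ equals $v(t)$ at $(o,j,e)^1$. So $\hat v(o,j,s)$ does not depend on $o$ and $j$, and we obtain
\begin{equation}\label{eq:hatv}
\hat v(o,j,s)=v(s),\quad\hat v\bigl((o,j,e)^1\bigr)=v(t),\quad\hat v\bigl((o,j,e)^2\bigr)=\max\{v(o),v(t)\},\quad\mv_s(\Delta v)=0 .
\end{equation}
The intermediate state of a release also has value $v(t)$.

\begin{lemma}\label{lem:fixed-upper}
$\val(\G,\fw)\le v$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:upper} to $v$. Hypothesis (a) holds because $\mv_s(\Delta v)=0$. Suppose that (b) fails. Then there are $c<\gamma\le W$ such that the following set $U$ is non-empty: the states $o$ with $v(o)=c$ from which the player can stay in $F_{\ell,\gamma}$ in $\G[v]$. Fix such a strategy $\theta_o$ for each $o\in U$. It visits only states of $U$, because the edges of $\G[v]$ are level and every continuation of $\theta_o$ stays in $F_{\ell,\gamma}$.

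We describe a strategy in $\G^\ell[\hat v]$ from $\hat o$, for $o\in U$. By \eqref{eq:hatv}, a main state $(o,j,s)$ has the same holdable sets as $s$ has in $\G[v]$. During a round with origin $o$, the player selects the sets prescribed by $\theta_o$. At the auxiliary states that follow, we have $v(o)=v(t)=c$, so all edges are level. There, the set of all edges that can follow a given action of the player is holdable. She rewinds if the simulated round has mean at least $\gamma$, and continues otherwise. The first case occurs within $\ell$ steps, as $\theta_o$ stays in $F_{\ell,\gamma}$.

Every round thus ends in a release or a rewind. It has at most $3\ell$ edges and mean at least $\gamma$, and the next origin is again in $U$. By item~3 of Proposition~\ref{prop:basic}, every play has $\bw\ge\gamma>\hat v(\hat o)$. But $\hat v$ is a ceiling by Theorem~\ref{thm:finitary}, a contradiction.
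\end{proof}

\paragraph*{From floors of $\G^\ell$ to strategies in $\G$.}
Let $(z,x)$ be a floor of $\G^\ell$. We may assume that $x$ is deterministic at the states $(o,j,e)^2$. Indeed, if all edges in its support are level, then we keep any one of them. Otherwise, by (F1), we can keep one with $\Delta z>0$. This preserves (F1) and creates no quiet edge.

The player follows $x$ in $\G$ by simulating a run of $\G^\ell$. At a state $(o,j,e)^1$, she makes the choice of the environment herself. She releases if the current round of $\G$ has mean at least the current value of $z$, or if $x$ would rewind at $(o,j,e)^2$. Otherwise she passes. The simulation never rewinds, so it tracks the real state. This is a finite-memory strategy, since it stores only the current round. The simulated run is an outcome of $x$ against a strategy of the environment in $\G^\ell$, so Lemma~\ref{lem:floor} applies to it.

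\begin{lemma}\label{lem:fixed-lower}
If the simulated run has finitely many noisy steps, and $c$ is the eventual value of $z$ on it, then the real run has $\fw\ge c$.
\end{lemma}
\begin{proof}
We may assume $c\ge-W$. Consider a suffix of the simulated run in which all edges are quiet. An edge that occurs infinitely often in it lies on a simple quiet cycle. By (F2), the player therefore gives up only finitely often.

Take a late round with origin $o$, and suppose that it reaches $(o,j,e)^1$ and that $x$ would rewind at $(o,j,e)^2$. By (F1), neither the passing edge nor the rewinding edge decreases $z$. Since $z$ equals $c$ at both $(o,j,e)^1$ and $\hat o$, these two edges are quiet. They complete the round to a quiet cycle, whose mean is that of the real round. By (F2), this mean is at least $c$.

Hence every late round ends exactly when its mean first reaches $c$, and this happens within $\ell$ steps. Its proper prefixes have mean less than $c$, so all its non-empty suffixes have mean at least $c$. No open $c$-window of $\ell$ edges starts in such a round.
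\end{proof}

By Lemmas~\ref{lem:floor} and~\ref{lem:fixed-lower}, the strategy ensures $\E_s[\fw]\ge z(\hat s)$. By Theorem~\ref{thm:bwmp} applied to $\G^\ell$, we can take $z\ge\hat v-\eps$. Together with Lemma~\ref{lem:fixed-upper}, this gives the following.

\begin{theorem}\label{thm:fwmp}
From a game $\G$ and a window length $\ell$ in unary, one can construct in polynomial time a game $(\G^\ell)^\sharp$ such that
\[
\val(\G,\fw)(s)=\val\bigl((\G^\ell)^\sharp,\mpo\bigr)(\hat s)\qquad\text{for all }s\in S .
\]
For every $\eps>0$, the player has a finite-memory $\eps$-optimal strategy for $\fw$.
\end{theorem}

\section{Expected window mean-payoff value with guarantees}\label{sec:guarantees}

Let $\varphi$ be $\fw$ or $\bw$. By Theorem~\ref{thm:finitary}, it remains to compute the region $R$. We subtract $\alpha$ from all payoffs and multiply them by the denominator of $\alpha$. This changes all values by the same affine map, so we assume that $\alpha=0$. We use the term \emph{floor strategy} for the strategy of Section~\ref{sec:reduction} obtained from a floor of $\G$ when $\varphi=\bw$, and from a floor of $\G^\ell$ when $\varphi=\fw$.

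\subsection{Sure guarantee}

Randomisation does not help to meet a sure guarantee. So consider the turn-based game in which the player picks an action, with payoff $0$, and the environment then picks an edge $e$ with that action, with payoff $w(e)$.

For $\fw$, the guarantee says that eventually no $0$-window of this game stays open for $2\ell$ edges. Its winning region is computable in polynomial time, and finite memory suffices to win~\cite{CDRR15}.

For $\bw$, the region consists of the states with non-negative classical mean-payoff value in this game, as in~\cite{BGR19}. One inclusion holds because $\bw\le\mpo$. For the other, a memoryless optimal strategy~\cite{EM79} allows only non-negative cycles, and Proposition~\ref{prop:basic} applies. These values are fractions whose denominators are at most the number of vertices. So one call to \MPA{} determines $R$.

\subsection{Almost-sure guarantee}

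We compute the almost-sure region from approximate expectations. Let $L=n$ for $\bw$, and $L=\ell$ for $\fw$.

\begin{lemma}\label{lem:as}
If every state of $\G\restr U$ has value greater than $-1/L$, then a finite-memory strategy ensures $\varphi\ge0$ almost surely from every state of $U$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:bwmp}, and by \eqref{eq:hatv} in the fixed case, $\G\restr U$ has a floor strategy with $z>-1/L$ everywhere. Almost surely, there are finitely many noisy steps. For $\bw$, every simple quiet cycle has at most $n$ edges and mean greater than $-1/n$. Its total payoff is an integer, so it is non-negative, and Proposition~\ref{prop:basic} gives $\bw\ge0$. For $\fw$, Lemma~\ref{lem:fixed-lower} gives $\fw>-1/\ell$, and Proposition~\ref{prop:basic} gives $\fw\ge0$.
\end{proof}

\begin{algorithm}[ht]
\caption{Region of the almost-sure guarantee $\varphi\ge0$}\label{alg:as}
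\begin{algorithmic}[1]
\State $U\gets S$
\Repeat
\While{some $s\in U$ has no $U$-safe action}
\State remove $s$ from $U$
\EndWhile
\State compute $\tilde v$ within $1/(4L)$ of $\val(\G\restr U,\varphi)$, by Theorem~\ref{thm:bwmp} or~\ref{thm:fwmp} and \MPA
\State remove from $U$ every $s$ with $\tilde v(s)<-1/(2L)$\label{line:remove}
\Until{Line~\ref{line:remove} removes no state}
\State \Return $U$
\end{algorithmic}
\end{algorithm}

\paragraph*{Description of Algorithm~\ref{alg:as}.}
The algorithm maintains $R\subseteq U$. Indeed, by Proposition~\ref{prop:prune}, a strategy that meets the guarantee from $s\in R$ uses only $R$-safe actions, and these are $U$-safe. So $s$ has a $U$-safe action and a non-negative value in $\G\restr U$, and it is never removed. On termination, all values in $\G\restr U$ are at least $-3/(4L)$. Lemma~\ref{lem:as} then gives $U\subseteq R$.

\subsection{Strategies and complexity}

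\paragraph*{Memory requirements of $\eps$-optimal strategies.}
For both guarantees, we have found a finite-memory strategy $\sigma_0$ that meets the guarantee from every state of $R$. Take a floor strategy for $\G\restr R$ whose initial value of $z$ is at least $g(s)-\eps/2$. It exists by Theorems~\ref{thm:finitary}, \ref{thm:bwmp} and~\ref{thm:fwmp}. Let $C$ bound its expected number of noisy steps, and let $J\ge 2WC/\eps$ be a positive integer.

The player follows the floor strategy. Before each step of $\G$, she checks whether the current value of $z$ is negative, or whether more than $J$ noisy steps have occurred. If so, she switches to $\sigma_0$ for good. This needs finite memory.

An outcome that never switches has finitely many noisy steps, so $\varphi\ge\lim z\ge0$ on it. Hence the guarantee is met. Now stop the submartingale $z$ at the switch. Almost surely, $\varphi$ is at least the final value of the stopped process, unless the switch is caused by noisy steps. That event has probability at most $C/J$. On it we have $\varphi\ge0\ge z-W$, since a floor is at most the value. So the expectation is at least $g(s)-\eps/2-WC/J\ge g(s)-\eps$.

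\paragraph*{Running time analysis.}
Computing $R$ takes polynomial time and at most $n+1$ calls to \MPA. We then apply Theorem~\ref{thm:bwmp} or~\ref{thm:fwmp} to $\G\restr R$. The classical mean-payoff values of the resulting game can be computed exactly by~\cite{HKLMT11}, or approximated by one more call. We have proved the following.

\begin{theorem}\label{thm:main}
Let $\varphi$ be $\bw$, or $\fw$ with $\ell$ in unary, and consider a sure or almost-sure guarantee $\varphi\ge\alpha$ in a concurrent stochastic game.
\begin{enumerate}
\item In polynomial time with at most $n+1$ calls to \MPA, one can compute the region $R$ and a game whose classical mean-payoff values at designated states are, up to a known affine map, exactly the guaranteed values.
\item The guaranteed values are computable algebraic numbers. In particular, the $\BWC$ and $\BAS$ synthesis problems are decidable.
\item For every $s\in R$ and $\eps>0$, there is a finite-memory randomised strategy that meets the guarantee and ensures expectation at least $g(s)-\eps$.
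\end{enumerate}
\end{theorem}

Asadi, Chatterjee, Ibsen-Jensen and Totzke~\cite{ACIT26} have recently announced a deterministic polynomial-time algorithm that approximates the classical mean-payoff values of concurrent stochastic games within any prescribed additive error. Theorem~\ref{thm:main} transfers such an algorithm to our problems.

\begin{corollary}\label{cor:ptime}
Given a polynomial-time algorithm for \MPA, the region in Theorem~\ref{thm:main} can be computed, and the guaranteed values can be approximated within $\eps$, in time polynomial in the size of the input and in $\log(1/\eps)$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

For a finitary objective in a concurrent stochastic game, a sure or almost-sure guarantee on that objective costs nothing in expectation beyond the loss of the unsafe actions. The remaining value is determined by deterministic games. For window mean payoff, it is also the classical mean-payoff value of a game of polynomial size, provided that a fixed window length is given in unary. Any algorithm for the classical value therefore applies to window objectives with these guarantees.

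Our method does not cover a guarantee that must hold with a probability strictly between zero and one. There the player must trade two quantities against each other, and a single number per state no longer describes what she can achieve. It would also be interesting to decide when the guaranteed value is attained, and to find an exact reduction in the other direction, from classical mean payoff to windows.

\end{document}
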